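\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{myas}{Assumption}
\newtheorem{myrem}{Remark}
\DeclareMathOperator*{\med}{med}

\begin{document}
\title{Exact state-and-fault estimation for multi-agent systems with corrupted links and unknown initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hashimoto, Chong and Dimarogonas proved that an $\ell_1$ estimator recovers the states and faults of a multi-agent system from relative measurements if and only if fewer than half of the agents are faulty. Their theorem needs exact measurements and a known initial state. We find the exact limit on every graph when $t$ measurements may also be corrupted at each time. Call a minimal nonempty set of agents with at most $2t$ boundary edges a core. Recovery can be guaranteed if and only if the faulty agents are kept to a strict minority of every core. If the initial state is unknown, one more agent per core is necessary and sufficient for generic agent dynamics. Both limits are attained in polynomial time, although on some graphs no weighted $\ell_1$ program attains the first one. We also bound the error under noise. It grows at the optimal rate for identical agents, and it is bounded uniformly in time under the second condition.
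\end{abstract}

\section{Introduction}
Vehicles that have lost satellite positioning can often still sense one another. Their absolute states must then be inferred from relative measurements and from a model of their motion. Both sources can fail: an actuator fault makes an agent depart from its model, and a damaged or spoofed sensor reports a wrong relative state. An estimator has to tell these two events apart without knowing where either has occurred.

Hashimoto, Chong and Dimarogonas \cite{hcd} treated failures of the first kind. Their main result \cite[Thm.~2]{hcd} is that a recursive $\ell_1$ estimator for $M$ agents is exact if and only if fewer than $M/2$ agents are faulty at each time. The estimator imposes the measurements as equality constraints, so one wrong measurement can defeat it. The authors point out that the need for a known initial state is a limitation, and they leave the analysis of measurement noise open.

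For general linear systems with sparse inputs, a sufficient condition for $\ell_1$ recovery was given in \cite{sefati}. Poe, Mallada and Vidal \cite{poe1,poe2} obtained necessary and sufficient conditions for uniqueness, for $\ell_1$ recovery and for invertibility; see \cite{survey} for a recent survey. These conditions range over all support patterns, and they give no efficient decoder when the solution is unique but the $\ell_1$ program misses it. For static networks, \cite{khan} recovers sparse localization errors from inter-agent measurements, and \cite{tron} studies $\ell_1$ localization with outliers on the edges. When both the signal and the measurement error are sparse, the usual decoder minimizes a weighted sum of two $\ell_1$-norms \cite{li}.

This paper allows faulty agents and up to $t$ corrupted measurements at once. Both may move from one time to the next. The contributions are the following.
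\begin{enumerate}
\item We give a necessary and sufficient condition for exact estimation on every graph, and a polynomial-time estimator that succeeds whenever the condition holds. The threshold of \cite{hcd} is the case $t=0$.
\item For generic heterogeneous agents we do the same with no initial state and no absolute measurement. Two consecutive samples suffice.
\item We construct graphs on which our estimator is exact and every weighted $\ell_1$ program fails.
\item We bound the error under process and measurement noise. The correction step of the first estimator does not amplify the prediction error.
\end{enumerate}

Several ingredients are known. The necessity proof is the usual two-scenario argument of secure estimation \cite{fawzi}. Voting over disjoint paths comes from Byzantine communication \cite{dolev,pelc}, and medians were used for resilient estimation in, e.g., \cite{lee}. Our cores are the minimal deficient sets of the source location problem, whose disjointness is known \cite{arata}. Minimum cuts with a side of bounded size are known to be computable in polynomial time \cite{armon}. Voting alone, however, needs edge connectivity $2t+1$, whereas our graphs may have bridges. The main step here is to order the cores so that each becomes sufficiently connected once its predecessors have been estimated.

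Section~II collects the graph-theoretic tools, and Section~III describes the model and the estimators. Sections~IV and~V analyze them without and with noise. Section~VI gives a distributed implementation, Section~VII an example, and Section~VIII concludes. The proofs are in the appendices.

\smallskip\noindent
\textbf{Notation:} $\mathbb N=\{0,1,\dots\}$, and $\mathbf 1$ is the all-ones vector in $\mathbb R^n$. The symbol $\|\cdot\|$ denotes the $\ell_\infty$-norm and the matrix norm it induces. Absolute values, maxima and inequalities of vectors and matrices are entrywise.

\section{Preliminaries}
\subsection{Graph theory}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a weakly connected directed graph with $\mathcal V=\{1,\dots,M\}$ and $N$ edges. Paths and cuts ignore orientation, so $(i,j)$ and $(j,i)$ count as parallel edges. All paths are simple. For $S\subseteq\mathcal V$, let $\partial S$ be the set of edges with exactly one end in $S$. We say that $S$ \emph{splits} $W$ if $W\cap S$ and $W\setminus S$ are both nonempty. We use two classical results.

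\begin{mythm}[Menger; Gomory and Hu \cite{gh}]\label{classical}
Let $H$ be a finite undirected multigraph, possibly disconnected.

(i) Let $i$ be a node and $T\not\ni i$ a set of nodes. If $|\partial S|\ge q$ for every $S$ that contains $i$ and avoids $T$, then there are $q$ edge-disjoint paths from $i$ to $T$.

(ii) There is a weighted tree on the nodes of $H$ with two properties. The weight of a tree edge is the size of the cut of $H$ defined by deleting that edge from the tree. The minimum size of a cut separating two nodes is the least weight on the tree path between them.

The paths and the tree can be found in polynomial time.
\end{mythm}

Fix $t\in\mathbb N$.

\begin{mydef}
A nonempty set $S\subseteq\mathcal V$ is \emph{weak} if $|\partial S|\le2t$. A \emph{core} is an inclusion-minimal weak set.
\end{mydef}

The set $\mathcal V$ is always weak. For $t=0$ it is the only core. In general a weak set can split a core (see Section~VII), but a suitable ordering removes this difficulty.

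\begin{mylem}\label{order}
The cores are pairwise disjoint. In polynomial time they can be listed as $W_1,\dots,W_r$ so that no weak set disjoint from $W_1\cup\dots\cup W_{l-1}$ splits $W_l$.
\end{mylem}

Choose any $\rho_l\in W_l$, and put $R_l=\{\rho_1,\dots,\rho_l\}$ and $R_0=\emptyset$. A \emph{bundle} is a family of $2t+1$ edge-disjoint paths.

\begin{mylem}\label{bundles}
For all $l$, all $j\in W_l\setminus\{\rho_l\}$ and all $i\notin R_r$, one can find in polynomial time
\begin{itemize}
\item a bundle $\mathcal P_j$ from $\rho_l$ to $R_{l-1}\cup\{j\}$;
\item a bundle $\mathcal P'_j$ from $j$ to $\rho_l$ in the graph obtained by merging $R_{l-1}$ into one node (in $\mathcal G$ itself if $l=1$);
\item a bundle $\mathcal Q_i$ from $i$ to $R_r$.
\end{itemize}
\end{mylem}

Both lemmas are proved in Appendix~A.

\subsection{Medians and the $\ell_1$-norm}
The median of a finite list of vectors is taken entrywise. For a list of even length we use the midpoint of the two middle values. The median minimizes the sum of the $\ell_1$-distances to the list. We will use the following \emph{majority property}: if more than half of the vectors $z$ in the list satisfy $|z-x|\le b$, then so does the median. Indeed, in each entry fewer than half of the values lie above the interval in question, and fewer than half lie below it.

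\section{Problem formulation}
\subsection{Dynamics}
Agent $i$ has state $x_i\in\mathbb R^n$ and a known input $u_i$. For $k\ge1$,
\begin{equation}\label{dyn}
x_i(k)=A_ix_i(k-1)+B_iu_i(k-1)+f_i(k)+v_i(k).
\end{equation}
Each edge $e=(i,j)$ provides, for $k\ge0$, the measurement
\begin{equation}\label{meas}
y_e(k)=x_i(k)-x_j(k)+g_e(k)+w_e(k).
\end{equation}
The faults $f_i(k)$ and corruptions $g_e(k)$ may take arbitrary values. Their supports
\[
\mathcal I_k=\{i:f_i(k)\ne0\},\qquad \mathcal J_k=\{e:g_e(k)\ne0\}
\]
are unknown. Agents outside $\mathcal I_k$ are \emph{healthy} at time $k$. The noise satisfies $\|v_i(k)\|\le\bar v$ and $\|w_e(k)\|\le\bar w$.

As in \cite{hcd}, agent~1 is a leader that measures its own state whenever it is in active mode. An estimator must work for every sequence of modes, and ours do not use this measurement. The model of \cite[Thm.~2]{hcd} has $g=v=w=0$.

Given $s_1,\dots,s_r\in\mathbb N$, a scenario is \emph{admissible} if
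\begin{equation}\label{adm}
|\mathcal J_k|\le t,\qquad |\mathcal I_k\cap W_l|\le s_l
\end{equation}
for all $k$ and $l$. Faults outside the cores are unrestricted. We use one or the other of the following assumptions.

\begin{myas}\label{known}
The state $x(0)$ is known.
\end{myas}
\begin{myas}\label{hetero}
$A_i-A_j$ is nonsingular for any two distinct agents $i,j$ of the same core.
\end{myas}

In \cite{hcd}, Assumption~\ref{known} is ensured by an active leader at $k=0$. Assumption~\ref{hetero} holds for all $(A_1,\dots,A_M)$ outside a proper algebraic subset.

\subsection{State and fault estimation using nested medians}
The cores and bundles are computed once, offline. For a path $P$, let $y_P(k)$ be the sum of $\pm y_e(k)$ over its edges, with the plus sign when $P$ follows the orientation of $e$. If $P$ runs from $i$ to $j$ in $\mathcal G$ and its measurements are exact, then $y_P(k)=x_i(k)-x_j(k)$. We write $\pi(P)$ for the last node of $P$.

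\smallskip\noindent
\textbf{Estimator 1.} Under Assumption~\ref{known}, set $\hat x(0)=x(0)$. At time $k\ge1$, form the predictions
\[
p_j=A_j\hat x_j(k-1)+B_ju_j(k-1).
\]
Process $l=1,\dots,r$ in order. Each $j\in W_l$ casts a vote $q_j$ for the state of $\rho_l$. The vote of $\rho_l$ is $p_{\rho_l}$, and the other votes are
\begin{equation}\label{vote}
q_j=\med_{P\in\mathcal P_j}\big(y_P(k)+\theta_P\big).
\end{equation}
Here $\theta_P=p_j$ if $P$ ends at $j$, and $\theta_P=\hat x_{\pi(P)}(k)$ if $P$ ends in $R_{l-1}$. Set
\begin{equation}\label{outer}
\hat x_{\rho_l}(k)=\med_{j\in W_l}q_j .
\end{equation}
Finally, for $i\notin R_r$ set
\begin{equation}\label{rest}
\hat x_i(k)=\med_{P\in\mathcal Q_i}\big(y_P(k)+\hat x_{\pi(P)}(k)\big),
\end{equation}
and for all $i$ set
\begin{equation}\label{fault}
\hat f_i(k)=\hat x_i(k)-A_i\hat x_i(k-1)-B_iu_i(k-1).
\end{equation}

For $t=0$ and exact measurements, \eqref{outer} selects the common offset that brings the measured configuration closest to the predictions in the $\ell_1$-norm. This is the estimator of \cite{hcd} in non-active mode.

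\smallskip\noindent
\textbf{Estimator 2.} Let Assumption~\ref{hetero} hold, and let every core have at least two agents. At time $k\ge1$, both $x(k-1)$ and $x(k)$ are estimated afresh. Process $l=1,\dots,r$ in order, as follows.

For $\tau\in\{k-1,k\}$ put $z_{\rho_l}(\tau)=0$. For the other $j\in W_l$, let $z_j(\tau)$ be the median of the values of the paths in $\mathcal P'_j$. A path that enters the merged node at $a$ and leaves it at $b$ has value $y_P(\tau)+\hat x_a(\tau)-\hat x_b(\tau)$. Any other path has value $y_P(\tau)$. For $j\in W_l$ define the residual
\begin{align}
\phi_j(\xi,\xi')={}&\xi'+z_j(k)-A_j\big(\xi+z_j(k-1)\big)\notag\\
&-B_ju_j(k-1).\label{res}
\end{align}
Each pair of distinct $i,j\in W_l$ gives one \emph{candidate} $(\xi,\xi')$, the unique solution of $\phi_i=\phi_j=0$. The \emph{score} of a candidate is the $h_l$-th smallest of its $|W_l|$ residual norms, where $h_l=\lceil|W_l|/2\rceil+1$. Take a candidate of least score as $(\hat x_{\rho_l}(k-1),\hat x_{\rho_l}(k))$.

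After the last core, apply \eqref{rest} at both times, and then \eqref{fault}.

\smallskip
Neither estimator needs to know $s_l$, $\bar v$ or $\bar w$. Each uses at most $2M$ bundles of at most $N$ edges. Apart from evaluating the model, a time step costs $O(nMN)$ arithmetic operations for Estimator~1 and $O(nMN+n^2M^3)$ for Estimator~2, with the inverses of $A_i-A_j$ precomputed.

\section{Analysis of the estimators}
In this section $\bar v=\bar w=0$. An estimator is \emph{correct} if it returns all the states $x(k)$ and faults $f(k)$ in every admissible scenario, whatever the initial state, the inputs and the leader's modes. In statements (b) and (b$'$) below, the estimator may use the entire record, including future data, and unlimited computation.

\begin{mythm}\label{main}
Let $\mathcal G$, $t$ and $s_1,\dots,s_r$ be arbitrary.

(i) Under Assumption~\ref{known}, for any matrices $A_i,B_i$, the following are equivalent.
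\begin{itemize}
\item[(a)] $|W_l|>2s_l$ for every $l$.
\item[(b)] A correct estimator exists.
\end{itemize}
If they hold, Estimator~1 is correct.

(ii) If $x(0)$ is unknown and Assumption~\ref{hetero} holds, the following are equivalent.
\begin{itemize}
\item[(a$'$)] $|W_l|>2s_l+1$ for every $l$.
\item[(b$'$)] A correct estimator exists.
\end{itemize}
If they hold, Estimator~2 is correct.
\end{mythm}

The proof is in Appendix~B. Its impossibility part places faults in only one core. Taking $s_l=s$ therefore also settles the case of a single bound $|\mathcal I_k|\le s$.

\begin{mycor}\label{cor}
With $x(0)$ known, any $s$ faulty agents and $t$ corrupted measurements per step can be corrected if and only if
\begin{equation}\label{cut}
|\partial S|>2t\quad\text{whenever }1\le|S|\le2s .
\end{equation}
With $x(0)$ unknown and under Assumption~\ref{hetero}, the same holds with $2s+1$ in place of $2s$. In both cases the condition can be tested, and the correction carried out, in polynomial time.
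\end{mycor}

For $t=0$, condition \eqref{cut} reads $s<M/2$, the threshold of \cite[Thm.~2]{hcd}. Without the initial state it becomes $s<(M-1)/2$. Thus, for generic agents, dropping the initial state costs no tolerated fault when $M$ is even and one when $M$ is odd.

The direct extension of the estimator of \cite{hcd} to corrupted measurements would be
\begin{equation}\label{weighted}
\min_x\ \sum_i\alpha_i\|x_i-p_i\|_1+\!\!\sum_{e=(i,j)}\!\!\beta_e\|y_e(k)-x_i+x_j\|_1
\end{equation}
with nonnegative weights fixed in advance. Say that \eqref{weighted} \emph{tolerates} $(s,t)$ if $x(k)$ is its unique minimizer whenever $\hat x(k-1)=x(k-1)$, $|\mathcal I_k|\le s$ and $|\mathcal J_k|\le t$. The next result shows that this program falls short of Corollary~\ref{cor}.

\begin{mythm}\label{gap}
(i) If $2\le t\le2s-2$, there is a graph satisfying \eqref{cut} on which no choice of weights tolerates $(s,t)$.

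(ii) If $t\ge1$ and $s\ge2t+1$, there is a graph satisfying \eqref{cut} on which no weights of the form $\alpha_i=\alpha$, $\beta_e=\beta$ tolerate even $(s,1)$.
\end{mythm}

The proof is in Appendix~C. It alters only the state at time $k$, so it also applies when the cost \eqref{weighted} is summed over a window ending at $k$.

\section{Analysis in the presence of noise and earlier estimation errors}
We now allow noise and an inexact $\hat x(0)$. Define
\begin{gather*}
\varepsilon(k)=\max_i|\hat x_i(k)-x_i(k)|\in\mathbb R^n,\\
\bar A=\max_i|A_i|,\qquad \Lambda=(r+1)(M-1).
\end{gather*}
When all $A_i$ equal one matrix $A_0$, we also put
\[
\Gamma_k(d,\nu)=\Big\|\,d\,|A_0^k|\mathbf 1+\nu\sum_{\tau=0}^{k-1}|A_0^\tau|\mathbf 1\Big\| .
\]

\begin{mythm}\label{noise}
Consider admissible scenarios.

(i) Under condition (a), Estimator~1 satisfies
\begin{equation}\label{rec}
\varepsilon(k)\le\bar A\,\varepsilon(k-1)+(\bar v+\Lambda\bar w)\mathbf 1 .
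\end{equation}

(ii) Suppose in addition that all $A_i=A_0$ and that $\|\hat x(0)-x(0)\|\le d$. If $A_0\ge0$, then
\begin{equation}\label{opt}
\|\hat x(k)-x(k)\|\le\Gamma_k(d,\bar v+\Lambda\bar w).
\end{equation}
For arbitrary $A_0$, the medians can be taken in time-varying coordinates so that \eqref{opt} holds up to a factor depending only on $A_0$. Conversely, if the leader stays non-active, every estimator has worst-case error at least $\Gamma_k(d,\bar v)$, even when $f=g=w=0$.

(iii) Under Assumption~\ref{hetero} and condition (a$'$), Estimator~2 satisfies
\[
\|\hat x(k)-x(k)\|+\|\hat f(k)-f(k)\|\le C(\bar v+\bar w)
\]
for all $k\ge1$. The constant $C$ depends only on $M$ and the $A_i$, and no stability of the $A_i$ is needed.
\end{mythm}

The proof is in Appendix~D. In case (i), it follows from \eqref{fault} that $|\hat f_i(k)-f_i(k)|\le\varepsilon(k)+\bar A\varepsilon(k-1)+\bar v\mathbf 1$.

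For comparison, the bound on the $\ell_1$ error in \cite[Sec.~V]{hcd} is multiplied at each non-active step by
\begin{equation}\label{old}
\frac{3M-4|\mathcal I_k|}{M-2|\mathcal I_k|}\,\eta,
\end{equation}
where $\eta$ is the sum of the absolute entries of all the $A_i$. The multiplier $\bar A$ in \eqref{rec} has no factor depending on $M$ or on the number of faults. For $A_0\ge0$ and $\bar w=0$, the two bounds in (ii) coincide. The faults and corruptions then cause no loss of worst-case accuracy.

\section{Distributed implementation}
Assume synchronous two-way communication along the edges, and assume that every agent executes the protocol. Estimator~1 can then be run in $r+1$ phases.

In phase $l\le r$, for each $j\in W_l\setminus\{\rho_l\}$ and each $P\in\mathcal P_j$, the last node of $P$ sends $\theta_P$ backwards along $P$. Each signed measurement on the path is added by the agent that took it. Agent $\rho_l$ thus receives all the terms of \eqref{vote} and evaluates \eqref{outer}. The last phase evaluates \eqref{rest} in the same way.

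After at most $\Lambda$ rounds, agent $i$ holds $\hat x_i(k)$ and $\hat f_i(k)$. It needs only its own model, input and measurements, and the precomputed routes. The edges in $\mathcal J_k$ may also alter the messages that cross them, because the proofs treat the value of any path through such an edge as arbitrary.

The iterative scheme of \cite{hcd} gives each agent the whole state vector, whereas ours gives it its own state. On the other hand, that scheme converges only asymptotically, and it assumes a bipartite graph and global knowledge of the dynamics.

\section{Illustrative example}
Consider nine vehicles and $t=1$. Within each of $\{1,2,3\}$ and $\{7,8,9\}$, every vehicle measures the other two. The remaining edges are $(4,3)$, $(4,5)$, $(4,6)$, $(5,6)$, $(6,5)$ and $(6,7)$. The graph has two bridges, so the measurements alone cannot correct even one corruption.

The cores are $W_1=\{1,2,3\}$, $W_2=\{7,8,9\}$ and $W_3=\{4,5,6\}$. The weak sets $\{1,\dots,4\}$ and $\{5,\dots,9\}$ both split $W_3$, which must therefore come last. With $(\rho_1,\rho_2,\rho_3)=(3,7,4)$, the third stage of Estimator~1 is
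\begin{align*}
q_5&=\med\{\hat x_3+y_{43},\ p_5+y_{45},\ \hat x_7+y_{46}+y_{67}\},\\
q_6&=\med\{\hat x_3+y_{43},\ p_6+y_{46},\ p_6+y_{45}+y_{56}\},\\
\hat x_4&=\med\{p_4,\ q_5,\ q_6\}.
\end{align*}
By Theorem~\ref{main}, one faulty vehicle in each core and one corrupted measurement are corrected at every step.

Now let the vehicles be the planar double integrators of \cite{hcd}, with sampling period $0.05$. Then $A_0\ge0$, and \eqref{opt} bounds the error by
\[
(1+0.05k)\,d+\big(k+0.025\,k(k-1)\big)(\bar v+32\bar w).
\]
For the same vehicles with three faults and exact measurements, the factor \eqref{old} is $184.5$ per step.

\section{Conclusions}
When measurements can be corrupted, the majority condition of \cite{hcd} must hold in each core of the graph, and nothing more is needed. For generic agents, one further agent per core replaces the initial state. Both limits are reached in polynomial time, with error bounds under noise. We do not claim that $\Lambda$ or $C$ is optimal; in particular, our bound on $C$ grows geometrically with the number of cores.

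\appendices
\section{Proofs of Lemmas \ref{order} and \ref{bundles}}
\begin{proof}[Proof of Lemma~\ref{order}]
We construct disjoint weak sets with the stated splitting property, and then show that they are the cores.

Suppose that $W_1,\dots,W_{l-1}$ have been constructed, and let $U$ be their union. Form $H$ from $\mathcal G$ by merging $U$ into a new node $0$ and deleting loops. If $l=1$, the node $0$ is isolated. A set $S\subseteq\mathcal V\setminus U$ has the same boundary in $H$ as in $\mathcal G$. Take the tree of Theorem~\ref{classical}(ii) for $H$, rooted at $0$.

If all tree weights exceed $2t$, then no weak set avoids $U$, and we stop. Otherwise choose a tree edge of weight at most $2t$ that is farthest from the root, and let $W_l$ be the set of nodes below it. This set is weak and disjoint from $U$. All tree edges inside it have weight greater than $2t$, so no cut of $H$ of size at most $2t$ separates two of its nodes. Hence no weak set avoiding $U$ splits $W_l$. The process stops after producing at most $M$ sets.

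By the stopping rule, every weak set $S$ meets some $W_l$. For the first such $l$, the set $S$ does not split $W_l$, so $S\supseteq W_l$. Every core is therefore one of the $W_l$. Conversely, each $W_l$ contains a core, which by disjointness is $W_l$ itself.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{bundles}]
Let $S$ be a weak set that avoids $R_{l-1}$. If $l>1$, then $S$ does not split $W_1$ and misses $\rho_1$, so it avoids $W_1$. By induction it avoids $W_1,\dots,W_{l-1}$. Thus
\begin{equation}\label{nosplit}
\text{no weak set avoiding $R_{l-1}$ splits $W_l$.}
\end{equation}

A set that contains $\rho_l$ and avoids $R_{l-1}\cup\{j\}$ splits $W_l$, so it is not weak. Theorem~\ref{classical}(i) gives $\mathcal P_j$.

A cut of the merged graph that separates $j$ from $\rho_l$ has a side that avoids the merged node. That side splits $W_l$, so the cut has more than $2t$ edges by \eqref{nosplit}. This gives $\mathcal P'_j$.

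Finally, every weak set contains a core and hence meets $R_r$. This gives $\mathcal Q_i$.
\end{proof}

\section{Proof of Theorem \ref{main}}
We first analyze one step of each estimator. Noise is allowed here, for use in Appendix~D. Call a path \emph{clean} at time $k$ if it avoids $\mathcal J_k$. Every bundle contains at least $t+1$ clean paths, which is a strict majority. The noise along a path adds up to at most $\omega=(M-1)\bar w$ in each entry.

\begin{mylem}\label{step1}
Under (a), Estimator~1 satisfies \eqref{rec} in every admissible scenario.
\end{mylem}
\begin{proof}
Put $b=\bar A\varepsilon(k-1)+\bar v\mathbf 1$. By \eqref{dyn}, $|p_j-x_j(k)|\le b$ for every healthy $j$. We show by induction on $l$ that
\begin{equation}\label{ind}
|\hat x_{\rho_l}(k)-x_{\rho_l}(k)|\le b+l\omega\mathbf 1 .
\end{equation}
Let $j\in W_l\setminus\{\rho_l\}$ be healthy. A path $P\in\mathcal P_j$ ends at $j$ or in $R_{l-1}$, and in either case
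\[
|\theta_P-x_{\pi(P)}(k)|\le b+(l-1)\omega\mathbf 1 .
\]
If $P$ is clean, it follows that
\[
|y_P(k)+\theta_P-x_{\rho_l}(k)|\le b+l\omega\mathbf 1 .
\]
By the majority property, $|q_j-x_{\rho_l}(k)|$ obeys the same bound. So does the error of the vote of $\rho_l$, if $\rho_l$ is healthy. By (a), more than half of $W_l$ is healthy, and the majority property applied to \eqref{outer} gives \eqref{ind}.

In \eqref{rest}, every clean path now has error at most $b+(r+1)\omega\mathbf 1$, and hence so does the median.
\end{proof}

\begin{mylem}\label{step2}
Under Assumption~\ref{hetero} and (a$'$), in every admissible scenario, the estimates of $x(k-1)$ and $x(k)$ computed by Estimator~2 at time $k$ have errors at most $C'(\bar v+\bar w)$. The constant $C'$ depends only on $M$ and the $A_i$.
\end{mylem}
\begin{proof}
Let $\gamma=\max_i\|A_i\|$. Let $\kappa$ be the largest value of $\|(A_i-A_j)^{-1}\|$ over the pairs for which the inverse exists, and put $K=\max\{2\kappa,1+2\gamma\kappa\}$. Let $E_l$ be the largest error norm on $R_l$ over the two times, with $E_0=0$. In this proof, healthy means healthy at time $k$.

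Fix $l$. Applying the majority property to $\mathcal P'_j$ at each of the two times gives
\[
\|z_j(\tau)-x_j(\tau)+x_{\rho_l}(\tau)\|\le2E_{l-1}+\omega .
\]
Hence, at the true pair $(x_{\rho_l}(k-1),x_{\rho_l}(k))$, every healthy $j\in W_l$ has residual norm at most
\[
\zeta=\bar v+(1+\gamma)(2E_{l-1}+\omega).
\]

Suppose that a pair $(\xi,\xi')$ has residual norm at most $\sigma$ at two distinct healthy agents $i,j\in W_l$. Let $(\Delta,\Delta')$ be its difference from the true pair. Then both $\|\Delta'-A_i\Delta\|$ and $\|\Delta'-A_j\Delta\|$ are at most $\sigma+\zeta$. Subtracting gives $\|\Delta\|\le2\kappa(\sigma+\zeta)$, and so
\begin{equation}\label{two}
\max\{\|\Delta\|,\|\Delta'\|\}\le K(\sigma+\zeta).
\end{equation}

Condition (a$'$) gives $s_l\le\lfloor|W_l|/2\rfloor-1$. Thus $W_l$ has at least $h_l\ge2$ healthy agents. By \eqref{two} with $\sigma=0$, the candidate of two healthy agents is within $K\zeta$ of the true pair. Its residual norm at every healthy agent, and hence its score, is at most
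\[
\sigma_0=\big(1+(1+\gamma)K\big)\zeta .
\]
The chosen candidate therefore has residual norm at most $\sigma_0$ at $h_l$ or more agents. At least $2h_l-|W_l|\ge2$ of these are healthy. By \eqref{two},
\[
E_l\le\max\big\{E_{l-1},\,K\big(2+(1+\gamma)K\big)\zeta\big\}.
\]
Induction on $l\le r\le M$ bounds $E_r$ by a constant times $\bar v+\bar w$. Step \eqref{rest} adds at most $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Sufficiency.} Let $\bar v=\bar w=0$. In case (i) we have $\varepsilon(0)=0$, so Lemma~\ref{step1} gives $\varepsilon(k)=0$ for all $k$. In case (ii), Lemma~\ref{step2} shows that both state estimates computed at each time are exact. In both cases \eqref{fault} then returns $f(k)$.

\emph{Necessity.} Suppose that the condition fails for the core $W=W_l$, and fix $c_0\in\mathbb R^n\setminus\{0\}$.

In case (i), partition $W$ into sets $I$ and $I'$ of size at most $s_l$. Put $c(0)=0$ and $c(k)=c_0$ for $k\ge1$. In case (ii), pick $j\in W$, partition $W\setminus\{j\}$ into two such sets, and put $c(k)=A_j^kc_0$. In both cases
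\[
\psi_i(k)=c(k)-A_ic(k-1)
\]
vanishes for $i\in W\setminus(I\cup I')$. Let $\delta_i(k)=c(k)$ for $i\in W$, and $\delta_i(k)=0$ otherwise. For $e=(a,b)$ let $\chi_e(k)=\delta_a(k)-\delta_b(k)$, which vanishes outside $\partial W$. Partition $\partial W$ into sets $J$ and $J'$ of size at most $t$.

Consider two scenarios with the same inputs and a non-active leader:
\begin{align*}
x(0)&=\delta(0), & f&=\psi\text{ on }I, & g&=-\chi\text{ on }J;\\
x'(0)&=0, & f'&=-\psi\text{ on }I', & g'&=\chi\text{ on }J'.
\end{align*}
All other faults and corruptions are zero, so both scenarios are admissible. Induction in \eqref{dyn} gives $x(k)-x'(k)=\delta(k)$. By \eqref{meas}, the measurements differ by $\chi+g-g'=0$. In case (i) the initial states agree as well. The two scenarios thus give the same data and have different trajectories, so no estimator is correct.
\end{proof}

In case (i) the two trajectories differ at every $k\ge1$. The same is true in case (ii) if $A_j$ is nonsingular. In these cases even exact estimation after a transient is impossible.

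\section{Proof of Theorem \ref{gap}}
Write $\alpha(I)$ and $\beta(J)$ for sums of weights. If \eqref{weighted} tolerates $(s,t')$, then
\begin{equation}\label{nsp}
\alpha(I)+\beta(J)<\alpha(S\setminus I)+\beta(\partial S\setminus J)
\end{equation}
for every nonempty $S$, every $I\subseteq S$ with $|I|\le s$, and every $J\subseteq\partial S$ with $|J|\le t'$. To see this, obtain $x'$ from $x(k)$ by adding a fixed vector of unit $\ell_1$-norm to each agent in $S$. Choose the faults on $I$ and the corruptions on $J$ so that the predictions and measurements there agree with $x'$. The costs of $x(k)$ and $x'$ are then the two sides of \eqref{nsp}.

Below, a clique has both edges $(i,j)$ and $(j,i)$ for every pair of its nodes. A set that splits a clique on $q$ nodes cuts at least $2(q-1)$ of its edges.

\emph{(i)} Let $W$ consist of a clique $X$ on $2s$ nodes and one node $a$, joined to $X$ by $2t\le4s$ edges. Take two copies of $W$. Join the two copies of $a$ by one edge $e$, and the two copies of $X$ by one edge.

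Let $1\le|S|\le2s$. Then $S$ splits every copy that it meets. Each such split cuts at least $2t$ edges, and at least $4s-2>2t$ if the clique is split. A weak $S$ would therefore lie in one copy and equal $\{a\}$ or $X$. Both sets have $2t+1$ boundary edges. Hence \eqref{cut} holds.

Apply \eqref{nsp} with $S=I=\{a\}$, taking for $J$ the $t$ heaviest of the $2t$ edges between $a$ and $X$. This gives $\alpha_a<\beta_e$. Apply it again with $S=W$, taking for $I$ the $s$ heaviest nodes of $X$ and for $J$ the two edges of $\partial W$. This gives $\beta_e<\alpha_a$, a contradiction.

\emph{(ii)} Let $W$ consist of cliques $X$ and $Y$ on $s$ and $s+1$ nodes, joined by $2t+1$ edges. Take two copies of $W$, and join the two copies of $Y$ by one edge $e$. A split of a copy cuts at least $\min\{2(s-1),2t+1\}=2t+1$ edges, so \eqref{cut} holds.

With $S=I=X$ and $J=\emptyset$, \eqref{nsp} gives $s\alpha<(2t+1)\beta\le s\beta$. With $S=W$, $I=X$ and $J=\{e\}$, it gives $\beta<\alpha$. This is again a contradiction. \hfill$\Box$

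\section{Proof of Theorem \ref{noise}}
Part (i) is Lemma~\ref{step1}. Part (iii) follows from Lemma~\ref{step2}, \eqref{dyn} and \eqref{fault}. It remains to prove (ii).

If $A_0\ge0$, then $\bar A=A_0$, and iterating \eqref{rec} gives \eqref{opt}.

For general $A_0$ we use the real Jordan form. Let $Z$ denote a nilpotent Jordan block. The block of a real eigenvalue $\lambda$ is similar to $\pm(|\lambda|I+Z)$. The block of a conjugate pair is similar to $O\otimes(|\lambda|I+Z)$, where $O$ is a plane rotation. Hence $A_0=T^{-1}QFT$, where $F\ge0$ and $Q$ is an orthogonal matrix that commutes with $F$. The matrices $T_k=Q^{-k}T$ and their inverses are bounded uniformly in $k$, and
\[
T_kA_0T_{k-1}^{-1}=F,\qquad F^k=T_kA_0^kT_0^{-1}.
\]

Run Estimator~1 in the coordinates $T_kx_i(k)$. The sets $\mathcal I_k$ and $\mathcal J_k$ are unchanged, the input terms remain known, and the bounds $d,\bar v,\bar w$ grow by at most a constant factor. Applying the nonnegative case to $F$ and transforming back, we bound the error by a constant times
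\[
d\|A_0^k\|+(\bar v+\Lambda\bar w)\sum_{\tau<k}\|A_0^\tau\| .
\]
This is at most $n\,\Gamma_k(d,\bar v+\Lambda\bar w)$, since the norm of a matrix is at most the sum of its $n$ absolute row sums.

For the lower bound let $f=g=w=0$, and choose vectors with $\|c\|\le d$ and $\|\nu_\tau\|\le\bar v$. Compare the two scenarios
\[
x_i(0)=\hat x_i(0)\pm c,\qquad v_i(\tau)=\pm\nu_\tau\qquad(i\in\mathcal V)
\]
with the same inputs. Their relative measurements coincide. At time $k$, the two states of each agent differ by
\[
2\Big(A_0^kc+\sum_{\tau=1}^kA_0^{k-\tau}\nu_\tau\Big).
\]
Take a row that attains the maximum in $\Gamma_k(d,\bar v)$. Give the entries of $c$ and $\nu_\tau$ their largest allowed magnitudes, with the signs of that row of $A_0^k$ and $A_0^{k-\tau}$, respectively. The difference then has norm $2\Gamma_k(d,\bar v)$, so any estimate is off by at least $\Gamma_k(d,\bar v)$ in one of the two scenarios. \hfill$\Box$

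\end{document}
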